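\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rlct}{{\rm rlct}}
\newcommand{\dist}{{\rm dist}}

\title{The Limits of the Fiber Ideal for\\ Marginal Likelihood Integrals with\\ Countably Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a model with finitely many states, Lin showed that the learning coefficient at a positive true distribution is half the real log canonical threshold $\mu$ of the fiber ideal. We study how much of this survives for countably many states. Under a summability condition on the analytic parametrization, the lower and upper learning coefficients lie between $\mu/2$ and $\mu$. If the state probabilities span a prescribed finite-dimensional space, the possible values fill an interval which we determine exactly. No algorithm improves on the factor of two: for mixtures of two pair hidden Markov models with rational probabilities, the learning coefficients at an endpoint with full support are precisely the limit computable numbers in $[1/2,1)$. Transcendental values already occur in a two-class na\"ive Bayesian network with a geometric waiting time.\\
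\noindent{\bf Keywords:} marginal likelihood, learning coefficient, real log canonical threshold, nonnegative polynomial, hidden Markov model, computability
\end{abstract}

\section{Introduction}

Bayesian model selection penalizes a model by a multiple of the logarithm of the sample size. Watanabe \cite{W} identified this multiple, the learning coefficient, with an invariant of the singularities of the Kullback-Leibler function. For discrete models with finitely many states, Lin \cite{Lin} replaced that function by the ideal of the fiber over the true distribution, and expressed the hope that learning coefficients would eventually be computed automatically. His method has since been used for Gaussian latent variable models \cite{DGK,DMW}, and exact algorithms are being developed in low dimensions \cite{STT}.

Many discrete observations, such as counts, waiting times and sequences, take infinitely many values. Their models are often still polynomial, so the fiber ideal is still finitely generated, and for Poisson mixtures a reduction to finitely many polynomials is known to succeed \cite{SW}. One might therefore expect the restriction to finitely many states to be a mere convenience. In this paper we show that it is not, and we measure exactly how much is lost without it.

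Let $\Omega\subset\R^d$ be a compact semianalytic set which is the closure of its interior, and let $\varphi$ be a smooth positive prior. A \emph{model} is a family of distributions $p(\omega)=(p_i(\omega))$ on a countable set, with each $p_i$ real analytic on $\Omega$. We call it \emph{summable} if the $p_i$ extend holomorphically to a common complex neighborhood $U$ of $\Omega$ and
$$\sum_i\,\sup_U|p_i|<\infty.$$
This holds for finite mixtures of Poisson or geometric distributions with bounded means. Throughout, the true distribution $q$ lies in the model, all of its entries are positive, and its fiber $p^{-1}(q)$ has measure zero. For a sample $X_1,\ldots,X_N$ from $q$, the normalized marginal likelihood is
$$Z_N=\int_\Omega\prod_{n=1}^N\frac{p_{X_n}(\omega)}{q_{X_n}}\,\varphi(\omega)\,d\omega.$$
We define the \emph{lower} and \emph{upper learning coefficients}
$$\lambda_-=\sup\{a:N^aZ_N\to0\},\qquad \lambda_+=\inf\{a:N^aZ_N\to\infty\},$$
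where the limits are in probability. If they agree, their value $\lambda$ is the \emph{learning coefficient}, and $-\log Z_N/\log N\to\lambda$ in probability. We do not study terms of lower order.

The \emph{fiber ideal} $I$ is generated by the functions $p_i(\omega)-q_i$. For polynomial models and for summable models, finitely many of them suffice (Lemma~\ref{lem:division}). For an ideal $J=\langle g_1,\ldots,g_s\rangle$, let $\rlct(J)$ be its real log canonical threshold, that is, the supremum of all $z$ for which $(\sum g_l^2)^{-z/2}$ is integrable over $\Omega$. We write $\mu=\rlct(I)$. This is a positive rational number.

\begin{thm}[Watanabe \cite{W}, Lin {\cite[Theorems 1.1 and 1.2]{Lin}}]\label{thm:Lin}
If there are finitely many states, then $\lambda=\mu/2$.
\end{thm}

Our first result says that the ideal still gives an approximation.

\begin{thm}\label{thm:two}
Every summable model satisfies $\mu/2\le\lambda_-\le\lambda_+\le\mu$.
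\end{thm}

Some hypothesis is needed for the upper bound. Example~\ref{ex:grammar} is a polynomial model, not summable for $d\ge 2$, with $\mu=d$ and $\lambda=2^d-1$.

Next, we fix the functions from which a model is built and ask which values occur. Let $f=(f_1,\ldots,f_k)$ be linearly independent analytic functions on $\Omega$ whose common zero set is nonempty and has measure zero. We say that a model is \emph{linear in $f$} if
$$p_i(\omega)=q_i+a_i\cdot f(\omega)$$
for vectors $a_i$ which span $\R^k$. All these models have the same fiber ideal $I=\langle f_1,\ldots,f_k\rangle$. Every polynomial model of bounded degree is linear in some $f$. Let $Y\subset\R^k$ be the convex hull of $f(\Omega)$, and put
$$W(y)=\sup_{\tau\in\R,\ |\tau|\ge1}\frac{\dist(\tau y,Y)}{\tau^2},\qquad
\nu=\lim_{\varepsilon\to0}\frac{\log{\rm vol}\{\omega\in\Omega:W(f(\omega))\le\varepsilon\}}{\log\varepsilon}.$$

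\begin{thm}\label{thm:range}
The limit $\nu$ exists and is a rational number in $[\mu/2,\mu]$. A pair of real numbers is the pair $(\lambda_-,\lambda_+)$ of some model linear in $f$ if and only if
$$\mu/2\le\lambda_-\le\lambda_+\le\nu.$$
If $f_1,\ldots,f_k$ are nonnegative on $\Omega$, then $\nu=\mu$.
\end{thm}

Thus, for a given $f$, either Lin's formula holds for all models linear in $f$, or the learning coefficient takes every real value in an interval and sometimes fails to exist. The second case is not only a boundary effect. It occurs for the reduced ideal of ten lines through the center of a cube, where it is caused by a nonnegative polynomial that is not a sum of squares (Example~\ref{ex:Robinson}).

The models behind Theorem~\ref{thm:range} involve infinitely many choices. For models with a finite description, one could still hope for an algorithm that does better than the fiber ideal. Our last main theorem rules this out for a class of models from sequence analysis \cite{DEKM}. A \emph{rational pair hidden Markov model} is a finite Markov chain, with parallel transitions allowed, whose initial and transition probabilities are rational and which reaches an end state almost surely. Each transition, except those into the end state, appends a specified letter of an alphabet $\Sigma$ to a specified one of two words. Only the final pair of words is observed. A real number is \emph{limit computable} if it is the limit of a computable sequence of rational numbers. Such a number need not be computable.

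\begin{thm}\label{thm:computable}
Consider the models $p(t)=(1-t)Q+tP$, $t\in[0,1]$, where $P\ne Q$ are rational pair hidden Markov models and the true distribution $Q$ is positive on all pairs of words. They are summable, with $I=\langle t\rangle$ and $\mu=1$.
\begin{enumerate}
\item[a.] The numbers which occur as learning coefficients of these models are exactly the limit computable numbers in $[1/2,1)$.
\item[b.] Let $c<2$. No algorithm can, given $P$ and $Q$ for which $\lambda$ exists, output a rational number $a$ with $a\le\lambda\le ca$.
\end{enumerate}
\end{thm}

By Theorem~\ref{thm:two}, the choice $a=\mu/2$ works for $c=2$. So the approximation ratio of the ideal-theoretic method cannot be improved by any algorithm, even one that is handed the fiber ideal.

Several ingredients are known. The control of marginal likelihoods by Hellinger distances goes back to Le Cam \cite{LC}; see also \cite{GGV,HO}. Infinite Fisher information in mixtures is studied in \cite{LCM}, and nonstandard rates for a single mixing weight are familiar from sparse mixture detection \cite{CW}. Our automaton uses the classical method of invalid computations \cite{FR,Ha}. Kiefer \cite{Ki} proved an undecidability result for the total variation distance of hidden Markov models, and Theorem~\ref{thm:computable}a is in the spirit of the description of entropies by Hochman and Meyerovitch \cite{HM}. We are not aware of earlier results on the exact range or the uncomputability of learning coefficients for countable state spaces.

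Theorems~\ref{thm:two}, \ref{thm:range} and \ref{thm:computable} are proved in Sections~\ref{sec:Hellinger}, \ref{sec:convex} and \ref{sec:HMM}. In Section~\ref{sec:applications}, we compute learning coefficients of latent class models with a geometric waiting time. These standard models have transcendental coefficients and come arbitrarily close to the upper bound $\mu$, in ratio.

We write $g\lesssim g'$ if $g\le Cg'$ for a constant $C$, and $g\asymp g'$ if also $g'\lesssim g$. The Euclidean norm is denoted by $|\cdot|$.

\section{Hellinger Distances and Fiber Ideals}\label{sec:Hellinger}

In this section, we express $\lambda_\pm$ through volumes of Hellinger balls, and compare those balls with the sublevel sets of the fiber ideal.

For a function $g\ge0$ on $\Omega$, let $V_g(\varepsilon)=\int_{g\le\varepsilon}\varphi\,d\omega$. These volumes will always be positive. Define the \emph{exponents}
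$$e_-(g)=\liminf_{\varepsilon\to0}\frac{\log V_g(\varepsilon)}{\log\varepsilon},\qquad
e_+(g)=\limsup_{\varepsilon\to0}\frac{\log V_g(\varepsilon)}{\log\varepsilon},$$
and write $e(g)$ when they agree. They do not depend on $\varphi$. Clearly $g\lesssim g'$ implies $e_\pm(g)\le e_\pm(g')$, and $e_\pm(g^c)=e_\pm(g)/c$ for $c>0$.

If $g$ is bounded and subanalytic, the volume of $\{g\le\varepsilon\}$ is asymptotic to $C\varepsilon^a|\log\varepsilon|^b$ with $a$ rational \cite{CLR}. In this case $e(g)$ exists, is rational, and is the supremum of all $z$ for which $g^{-z}$ is integrable. In particular, $e(|f|)=\rlct\langle f_1,\ldots,f_k\rangle$ for analytic $f$.

The squared Hellinger distance from the true distribution is
$$h(\omega)=\sum_i\big(\sqrt{p_i(\omega)}-\sqrt{q_i}\big)^2.$$
The following is a version of a standard principle \cite{GGV,HO,LC}.

\begin{prop}\label{prop:Hellinger}
For a summable model, $\lambda_-=e_-(h)$ and $\lambda_+=e_+(h)$.
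\end{prop}
\begin{proof}
Let $L_N(\omega)=\prod_n p_{X_n}(\omega)/q_{X_n}$. By the Cauchy estimates, $p$ is a Lipschitz map from $\Omega$ to $\ell^1$. The usual inequalities for product measures give
\begin{align*}
\E L_N&=1, & \E\sqrt{L_N}&=(1-h/2)^N,\\
\E|L_N-1|&\le2\sqrt{Nh}, & \E|L_N(\omega)-L_N(\omega')|&\lesssim N|\omega-\omega'|.
\end{align*}
Fix $0<\delta<1$ and $M>0$. We claim that, with probability tending to one,
\begin{equation}\label{eq:sandwich}
\tfrac12V_h(N^{-1-\delta})\le Z_N\le N^\delta V_h(N^{-1+\delta})+N^{-M}.
\end{equation}
The average of $L_N$ over $\{h\le N^{-1-\delta}\}$ differs from $1$ by at most $2N^{-\delta/2}$ in mean. This proves the lower bound. By Markov's inequality, the integral over $\{h\le N^{-1+\delta}\}$ exceeds $N^\delta V_h(N^{-1+\delta})$ with probability at most $N^{-\delta}$.

Cut the rest of $\Omega$ into $O(N^{d(M+2)})$ pieces of diameter at most $N^{-M-2}$, and pick a point in each. Replacing $L_N$ on each piece by its value at that point changes the integral by $O(N^{-M-1})$ in mean. At each chosen point, Markov's inequality for $\sqrt{L_N}$ shows that $L_N>\exp(-N^\delta/2)$ has probability at most $\exp(-N^\delta/4)$. A union bound completes the proof of (\ref{eq:sandwich}). Since $V_h$ is monotone, the proposition follows by letting $\delta\to0$ and $M\to\infty$.
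\end{proof}

\begin{lem}\label{lem:division}
For a summable model, there is a $k$ such that the entries of $f=(p_1-q_1,\ldots,p_k-q_k)$ generate the fiber ideal at every point of $\Omega$, and
$$\sum_i|p_i(\omega)-q_i|\lesssim|f(\omega)|\quad\mbox{on }\Omega.$$
\end{lem}
\begin{proof}
Let $x\in\Omega$. The ring of holomorphic germs at $x$ is Noetherian, so finitely many differences $f_1,\ldots,f_k$ generate the ideal there. We use division with bounds \cite[\S II.D]{GR}: there are a neighborhood $U_x$ of $x$ and a constant $C$ such that every bounded holomorphic $g$ on $U$ whose germ lies in this ideal equals $\sum c_lf_l$ on $U_x$, with $c_l$ holomorphic and $|c_l|\le C\sup_U|g|$. Apply this to each $g=p_i-q_i$ and sum over $i$. Finitely many $U_x$ cover $\Omega$, and we take the largest $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $x,y\in[0,1]$ we have $\frac14(x-y)^2\le(\sqrt x-\sqrt y)^2\le|x-y|$. By Lemma~\ref{lem:division}, it follows that $|f|^2\lesssim h\lesssim|f|$. The outer functions have exponents $\mu/2$ and $\mu$, and Proposition~\ref{prop:Hellinger} applies.
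\end{proof}

\begin{example}\label{ex:grammar}
We show that polynomiality cannot replace summability. The example is a nested critical grammar, of the kind known to produce dyadic exponents \cite{BD}. For $t\in[0,1/2]^d$, a symbol $S_j$ is rewritten as $S_jS_j$ with probability $t_j$, and as $S_{j+1}$ otherwise. The symbol $S_{d+1}$ is terminal. The states are the parse trees with root $S_1$, which are almost surely finite.

The tree without branching has probability $\prod_l(1-t_l)$. A single branching at level $j$ multiplies this by $t_j\prod_{l\ge j}(1-t_l)$. These $d+1$ probabilities determine the point $t^*=(1/2,\ldots,1/2)$, and their Jacobian has rank $d$ there. So $\mu=d$ at $q=p(t^*)$.

In a sample of size $N$, suppose level $j$ is entered $m_j$ times and $S_j$ is rewritten $n_j$ times. Then $m_1=N$ and $m_{j+1}=(n_j+m_j)/2$. Given $m_j$, the number $n_j$ is the time at which a simple random walk first hits $-m_j$, so $n_j/m_j^2$ and its reciprocal are bounded in probability. Hence $n_j$ has order $N^{2^j}$. For a constant prior, the substitution $x=1-2t_j$ shows that $Z_N$ is proportional to
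$$\prod_{j=1}^d\int_0^1(1-x^2)^{(n_j-m_j)/2}(1+x)^{m_j}\,dx.$$
The $j$-th factor has order $n_j^{-1/2}$ in probability. Therefore $\lambda=2^d-1$. \qed
\end{example}

\section{Convex Hulls and Nonnegative Polynomials}\label{sec:convex}

In this section, we prove Theorem~\ref{thm:range} and then bound $\nu$ by the thresholds of two ideals. The idea is that $W$ measures the largest contribution which one state can make to the Hellinger distance, and that $k$ states for each dyadic scale capture all of these contributions.

After scaling $f$, we may assume that $Y$ lies in the unit ball. Note that $0\in Y$. For $r>0$ and $u\ge0$, let
$$\psi_r(u)=\frac{u^2}{r+u}\asymp\min(u^2/r,\,u).$$
This function increases with $u$ and decreases with $r$. It satisfies $\psi_{cr}(cu)=c\psi_r(u)$, and multiplying $r$ or $u$ by a constant changes it by a bounded factor. Moreover,
\begin{equation}\label{eq:psi}
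\tfrac14\psi_{q_i}(|p_i-q_i|)\le(\sqrt{p_i}-\sqrt{q_i})^2\le2\psi_{q_i}(|p_i-q_i|).
\end{equation}
For $0<r\le1$, $0\le\sigma\le1$ and $|y|\le1$, define
\begin{align*}
A_r&=\{a\in\R^k:|a|\le1\mbox{ and }r+a\cdot z\ge0\mbox{ for all }z\in Y\},\\
n_r(y)&=\max_{a\in A_r}|a\cdot y|,\qquad W_\sigma(y)=\sup_{0<r\le1}r^\sigma\psi_r(n_r(y)).
\end{align*}
The compact sets $A_r$ grow with $r$, and $A_r$ contains the ball of radius $r$. In particular $n_1(y)=|y|$, so
\begin{equation}\label{eq:trivial}
\tfrac12|y|^2\le W_\sigma(y)\le|y|,\qquad W_1(y)\le|y|^2.
\end{equation}

\begin{lem}\label{lem:dual}
We have $\frac14W_0\le W\le W_0$.
\end{lem}
\begin{proof}
For $|a|\le1$, let $r(a)=\max_{z\in Y}(-a\cdot z)\in[0,1]$. Then $W_0(y)$ is the supremum of $\psi_{r(a)}(|a\cdot y|)$ over these $a$, where $\psi_0(u)=u$. By convex duality, $\dist(x,Y)=\max_{|a|\le1}(-a\cdot x-r(a))$. Writing $u=|a\cdot y|$ and $r=r(a)$, we get
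$$W(y)=\sup_{|a|\le1}\ \sup_{\tau\ge1}\frac{\tau u-r}{\tau^2}.$$
The inner supremum is $u^2/(4r)$ if $u<2r$, and $u-r$ otherwise. In both cases it lies between $\frac14\psi_r(u)$ and $\psi_r(u)$.
\end{proof}

For integers $j\ge0$, put $T_j(y)=\psi_{2^{-j}}(n_{2^{-j}}(y))$. Rounding $r$ up to a power of two shows that $W_\sigma\asymp\sup_j2^{-\sigma j}T_j$. Only the first few scales matter.

\begin{lem}\label{lem:truncate}
Let $\chi$ be nondecreasing with $\chi(0)=0$. If $2^{-J}\le|y|^2$, then
$$\sup_{j\ge0}2^{-\chi(j)}T_j(y)\le2\max_{j\le J}2^{-\chi(j)}T_j(y).$$
\end{lem}
\begin{proof}
Let $n=n_{2^{-J}}(y)$. For $j\ge J$ we have $T_j\le n$. If $n\ge2^{-J}$, then $n\le2T_J$. Otherwise, $n\le|y|^2\le2T_0$. Since $\chi(j)\ge\chi(J)\ge0$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:continuous}
The exponent $\ell(\sigma)=e(W_\sigma\circ f)$ exists for all $\sigma\in[0,1]$. It is continuous and nonincreasing, $\ell(0)=\nu$ is rational, and $\ell(1)=\mu/2$.
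\end{lem}
\begin{proof}
Let $\sigma\le\sigma'$. Lemma~\ref{lem:truncate} with $J=\lceil2\log_2(1/|y|)\rceil$, followed by (\ref{eq:trivial}), gives
$$W_\sigma\ge W_{\sigma'}\gtrsim|y|^{2(\sigma'-\sigma)}W_\sigma\ge W_\sigma^{1+2(\sigma'-\sigma)}.$$
Hence both $e_\pm(W_\sigma\circ f)$ are continuous and nonincreasing in $\sigma$. For rational $\sigma$, the function $W_\sigma\circ f$ is bounded and subanalytic, so the two exponents agree and are rational. By continuity they agree for all $\sigma$. The values at the endpoints come from Lemma~\ref{lem:dual} and (\ref{eq:trivial}).
\end{proof}

\begin{prop}\label{prop:realize}
Let $w_0=1$ and $0<w_j\le(j+1)^{-2}$. There is a model linear in $f$ such that $p_i\ge q_i/2$ for all $i$ and
$$h\asymp\sum_{j\ge0}w_j\,T_j\circ f.$$
\end{prop}
\begin{proof}
We use Auerbach's maximal determinant argument. For each $j$, choose $a_{j1},\ldots,a_{jk}\in A_{2^{-j}}$ with the largest possible absolute determinant. They form a basis. By Cramer's rule, every vector of $A_{2^{-j}}$ has coordinates in $[-1,1]$ in this basis, so
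$$n_{2^{-j}}(y)/k\le\max_l|a_{jl}\cdot y|\le n_{2^{-j}}(y).$$
Take one state for each pair $(j,l)$, with probability
$$p_{jl}=\frac{w_j}{12k}\big(2^{1-j}+a_{jl}\cdot f\big).$$
Then $p_{jl}\ge q_{jl}/2>0$ and $\sum p_{jl}\le1/2$. Give the remaining mass to one more state. Its contribution to $h$ is $O(|f|^2)$, which is $O(T_0\circ f)$. By (\ref{eq:psi}), the $k$ states at scale $j$ contribute $\asymp w_jT_j\circ f$, with constants independent of $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
The first statement follows from Lemma~\ref{lem:continuous} and (\ref{eq:trivial}).

Consider a model linear in $f$. The sum of the $L^1(\Omega)$-norms of the $p_i$ is finite, and all norms on the span of $1,f_1,\ldots,f_k$ are equivalent. Thus $\sum|a_i|<\infty$ and the model is summable. If $a_i\ne0$, then $p_i\ge0$ implies that $a_i/|a_i|\in A_r$ for $r=\min(1,q_i/|a_i|)$. By (\ref{eq:psi}), state $i$ contributes at most $2|a_i|\,W_0\circ f$ to $h$. Hence $h\lesssim W_0\circ f$ and $\lambda_+\le\nu$. Theorem~\ref{thm:two} gives $\lambda_-\ge\mu/2$.

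Conversely, let $\mu/2\le\alpha\le\beta\le\nu$. Choose $\sigma_0\le\sigma_1$ with $\ell(\sigma_0)=\beta$ and $\ell(\sigma_1)=\alpha$, and set
$$\sigma(x)=\sigma_0+(\sigma_1-\sigma_0)\sin^2(\log\log(x+3)),\qquad\chi(j)=\int_0^j\sigma(x)\,dx.$$
Apply Proposition~\ref{prop:realize} with $w_j=(j+1)^{-2}2^{-\chi(j)}$. Put $J=\lceil4\log_2(1/\varepsilon)\rceil$, and let $\varepsilon\to0$ along a sequence for which $\sigma(J)$ has a limit $\sigma_*$. Since $\sigma(x)-\sigma(J)\to0$ uniformly on $[J/\log J,J]$, we have $\chi(j)=\sigma_*j+o(J)$ uniformly for $j\le J$. On the set where $|f|\ge\varepsilon^2$, two applications of Lemma~\ref{lem:truncate} now give, uniformly,
$$h=\varepsilon^{o(1)}\max_{j\le J}2^{-\chi(j)}T_j\circ f=\varepsilon^{o(1)}\,W_{\sigma_*}\circ f.$$
Where $|f|<\varepsilon^2$, both $h$ and $W_{\sigma_*}\circ f$ are $O(\varepsilon^2)$. So for every $0<\delta<1$, eventually
$$\{W_{\sigma_*}\circ f\le\varepsilon^{1+\delta}\}\subset\{h\le\varepsilon\}\subset\{W_{\sigma_*}\circ f\le\varepsilon^{1-\delta}\}.$$
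Thus $\log V_h(\varepsilon)/\log\varepsilon\to\ell(\sigma_*)$ along the sequence. The possible limits $\sigma_*$ fill $[\sigma_0,\sigma_1]$, so Proposition~\ref{prop:Hellinger} gives $(\lambda_-,\lambda_+)=(\alpha,\beta)$.

Finally, if $|a|=1$ and $a\cdot f\ge0$ on $\Omega$, then $a$ lies in every $A_r$. Letting $r\to0$ gives
\begin{equation}\label{eq:positive}
W_0\circ f\ge a\cdot f.
\end{equation}
If every $f_l$ is nonnegative, it follows that $W_0\circ f\asymp|f|$ and $\nu=\mu$.
\end{proof}

\begin{remark}
For $u\ge-1/2$ we have $u-\log(1+u)\asymp\psi_1(|u|)$. The models just constructed therefore have a bounded Kullback-Leibler function $K\asymp h$. When $\lambda$ is irrational or does not exist, $K$ is not comparable to any sum of squares of analytic functions. So the general hypothesis of \cite[Theorem 1.2]{Lin} fails for every choice of ideal.
\end{remark}

Let $E$ be the linear span of $f_1,\ldots,f_k$. Let $E^+\subset E$ be spanned by the elements that are nonnegative on $\Omega$. Let $E^0\subset E$ consist of the elements whose gradient vanishes at every point of the fiber in the interior of $\Omega$.

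\begin{prop}\label{prop:ideals}
We have $\rlct(I^2+\langle E^+\rangle)\le\nu\le\rlct(I^2+\langle E^0\rangle)$.
\end{prop}
\begin{proof}
The lower bound follows from (\ref{eq:trivial}) and (\ref{eq:positive}). For the upper bound, let $g=a\cdot f$ with $a\in A_r$, and let $x$ be a point of the fiber in the interior of $\Omega$. We have $g(x)=0$ and $g\ge-r$, and the second derivatives of $g$ are bounded independently of $a$. Moving from $x$ by a small multiple of $\sqrt r$ against the gradient shows that $|\nabla g(x)|\le C_x\sqrt r$.

Finitely many such points suffice to cut out $E^0$. Hence $g=g_0+g_1$, where $g_0\in E^0$ has bounded coefficients and $g_1\in E$ has coefficients $O(\sqrt r)$. Then
$$\psi_r(|g|)\lesssim|g_0|+g_1^2/r\lesssim|g_0|+|f|^2.$$
Taking the supremum over $a$ and $r$ proves the bound.
\end{proof}

\begin{cor}
If $E^0\subset I^2$, or if $0$ is an interior point of $Y$, then $\lambda=\mu/2$ for every model linear in $f$.
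\end{cor}
\begin{proof}
The first case follows from Proposition~\ref{prop:ideals}. If $Y$ contains the ball of radius $c$ about $0$, then only $|\tau|\ge c/|y|$ contributes to $W(y)$, so $W(y)\le|y|^2/c$.
\end{proof}

\begin{example}\label{ex:Robinson}
Let $\Omega=[-1,1]^3$. Robinson's form
$$R=x^6+y^6+z^6-x^4(y^2+z^2)-y^4(x^2+z^2)-z^4(x^2+y^2)+3x^2y^2z^2$$
is nonnegative but not a sum of squares \cite{Re}. Its zeros are the ten lines spanned by $(1,\pm1,\pm1)$, $(1,\pm1,0)$, $(1,0,\pm1)$ and $(0,1,\pm1)$. Let $I$ be their vanishing ideal.

No cubic lies in $I$. Indeed, by the symmetries it is enough to test $xyz$ and $x(ax^2+by^2+cz^2)$, and the latter requires $a+b=a+c=a+b+c=0$. So the ten points impose independent conditions on cubics. It follows that $I$ is $4$-regular and is generated by five quartics $f_1,\ldots,f_5$. On the unit sphere, their norm is comparable to the distance from twenty points. Polar coordinates give $\mu=\min(3/4,2)=3/4$.

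Take $f=(f_1,\ldots,f_5,R)$, which also generates $I$. A quartic cannot be singular along all ten lines, because its derivatives would be cubics in $I$. Hence $E^+=E^0$ is spanned by $R$, and $\nu=e(R+|f|^2)$. Since $R+|f|^2\lesssim|\omega|^6$, we have $\nu\le1/2$. The identity $R(1,1,z)=z^2(z^2-1)^2$ shows that $R$ vanishes to order exactly two at its zeros on the sphere. So $R^{-s}$ is integrable over the sphere, and over $\Omega$, for $s<1/2$. Thus $\nu=1/2$.

Every finite model with this fiber ideal has $\lambda=3/8$. Polynomial models of degree six with countably many states and the same fiber ideal attain every real number in $[3/8,1/2]$. \qed
\end{example}

\section{Hidden Markov Models and Computability}\label{sec:HMM}

In this section, we prove Theorem~\ref{thm:computable}. We arrange that the only observations much more likely under $P$ than under $Q$ are records of a computation, and we let that computation control their probabilities.

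A \emph{two-tape automaton} is a nondeterministic finite automaton in which each transition reads one letter from one of two input words. It accepts a pair if some path from an initial state to a final state reads both words completely.

\begin{lem}\label{lem:automaton}
Given an algorithm listing rational numbers in $[0,1]$ that converge to $\alpha$, one can construct an alphabet $\Sigma$, some of whose letters are marked, and a two-tape automaton with the following properties.
\begin{enumerate}
\item[i.] It accepts all pairs of words except for a sequence $(u_k,u_k)$, $k\ge0$.
\item[ii.] The lengths $|u_k|$ increase strictly, and $|u_{k+1}|/|u_k|\to1$.
\item[iii.] The proportion of marked letters in $u_k$ tends to $\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\alpha_s$ be the last number listed within $s$ steps, or $0$ if there is none, and let $m_s=\lfloor s\alpha_s\rfloor$. Then $m_s/s\to\alpha$, and $m_s$ can be computed in space $O(s)$.

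Build a deterministic one-tape Turing machine whose cells can each carry a mark, and which runs forever in stages $s=1,2,\ldots$. With a large enough tape alphabet, it uses exactly $s$ cells in stage $s$. It first computes $m_s$ without changing the marks. It then adds or removes marks one at a time until there are $m_s$ of them, and finally appends an unmarked cell. Throughout stage $s\ge2$, the number of marks lies between $m_{s-1}$ and $m_s$.

Let $C_k$ be the word formed by the cells in use after $k$ steps, with the state of the machine recorded in the scanned cell. Put $u_k=C_0\#C_1\#\cdots C_k\#$. The lengths $|C_k|$ tend to infinity in steps of at most one, starting from one. Hence $|u_k|\ge|C_k|^2/2$, which gives (ii). The proportion of marks in $C_k$ tends to $\alpha$, which gives (iii).

A pair $(u,v)$ differs from all $(u_k,u_k)$ exactly when one of the following holds: $u\ne v$; or $u$ is not a list of well-formed configurations, each followed by $\#$, that begins with $C_0$; or for some $j$, the $(j+1)$-st block of $v$ exists and is not the successor of the $j$-th block of $u$. The first condition is checked by reading the tapes in parallel, and the second is regular. For the third, the automaton skips one block of $v$ and then equally many blocks on both tapes. It reads the next two blocks in parallel and finds a violation of the local transition rule. The union of these three automata satisfies (i).
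\end{proof}

\begin{lem}\label{lem:normalize}
Give positive rational weights to the transitions of a two-tape automaton, with total weight at most $1/2$ leaving each state. Let $F(w)$ be the sum, over the paths accepting the pair $w$, of the products of their weights. If $F\ne0$, then $F/\sum_wF(w)$ is a rational pair hidden Markov model, which can be computed from the automaton.
\end{lem}
\begin{proof}
Let $z_s$ be the total weight of the paths from $s$ to a final state. These numbers solve a nonsingular rational linear system. Delete the states with $z_s=0$, and choose an initial state $s$ with probability proportional to $z_s$. Give a transition from $s$ to $s'$ of weight $c$ the probability $cz_{s'}/z_s$, and let a final state $s$ move to the end state with probability $1/z_s$. The probability of each accepting path is then proportional to its weight, and these probabilities sum to one.
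\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:computable}]
The models are linear in $f=t$. So they are summable, $\mu=1$ and $\lambda_-\ge1/2$. Write $|w|$ for the total length of a pair $w$.

We first show that the conditions in (a) are necessary. Since $Q(w)>0$, some path produces $w$, so $Q(w)\ge\gamma^{|w|+2}$ for a constant $0<\gamma<1$. Under both $P$ and $Q$, the event $|w|>n$ has probability $O(\rho^n)$ for some $\rho<1$. By (\ref{eq:psi}),
$$h(t)\lesssim t^2\gamma^{-n}+t\rho^n.$$
Choosing $n$ with $\gamma^n\asymp t^{1/2}$ gives $h(t)\lesssim t^{1+\eta}$ for some $\eta>0$. Thus $\lambda_+<1$. Next, $h$ is convex, vanishes at $0$ and is positive elsewhere, so it is strictly increasing. If $\lambda$ exists, Proposition~\ref{prop:Hellinger} therefore gives
$$\lambda=\lim_{n\to\infty}\frac{\log2^{-n}}{\log h(2^{-n})}.$$
Each $h(2^{-n})$ can be computed to any precision, by listing pairs until the remaining mass under $P$ and $Q$ is small. So $\lambda$ is limit computable.

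Now let $\lambda_0\in[1/2,1)$ be limit computable. Put $\vartheta=\lambda_0/(1-\lambda_0)\ge1$, fix an integer $M\ge\vartheta$, and apply Lemma~\ref{lem:automaton} to $\alpha=\vartheta/M$. Let $A(w)$ be the number of paths accepting $w$, and let $m(w)$ be the number of marked letters in $w$. For a small rational $\delta>0$, define
$$P(w)\propto\delta^{|w|},\qquad Q(w)\propto A(w)\,\delta^{|w|}+\delta^{|w|+Mm(w)}.$$
An automaton that reads the first word and then the second accepts each pair along exactly one path. Using it for $P$ and for the second term of $Q$, Lemma~\ref{lem:normalize} shows that both are rational pair hidden Markov models. Also, $Q$ is positive.

On accepted pairs we have $P\lesssim Q$, so these contribute $O(t^2)$ to $h(t)$. For the rejected pairs $w_k=(u_k,u_k)$, put $x_k=\delta^{|w_k|}$. Then $P(w_k)\asymp x_k$ and $Q(w_k)=x_k^{1+\vartheta+o(1)}$. Any fixed number of them contribute $O(t^2)$, and by (\ref{eq:psi}) the contribution of $w_k$ for large $k$ is comparable to
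$$\min\big(t^2x_k^{1-\vartheta+o(1)},\ tx_k\big).$$
The $x_k$ decrease at least geometrically. So the terms with $x_k\le t^{1/\vartheta}$ sum to $O(t^{1+1/\vartheta})$. There are $O(\log(1/t))$ other terms, and each is at most $t^{1+1/\vartheta+o(1)}$ because $\vartheta\ge1$. By property (ii), some $k$ has $x_k=t^{1/\vartheta+o(1)}$, and its term equals $t^{1+1/\vartheta+o(1)}$. Since $1+1/\vartheta=1/\lambda_0\le2$, we conclude that
$$h(t)=t^{1/\lambda_0+o(1)}\quad\mbox{as }t\to0.$$
By Proposition~\ref{prop:Hellinger}, the learning coefficient exists and equals $\lambda_0$. This proves (a).

For (b), choose $M$ with $M/(M+1)>c/2$. Given a Turing machine, list the number $1/M$ repeatedly while the machine runs, and list $1$ forever once it halts. The construction above is effective. It produces a model with $\lambda=1/2$ if the machine never halts, and with $\lambda=M/(M+1)$ if it does. An output $a$ as in (b) satisfies $a\le1/2$ in the first case and $a>1/2$ in the second. This would decide the halting problem.
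\end{proof}

\begin{remark}
The second tape is used to compare consecutive configurations. We do not know whether learning coefficients are computable for hidden Markov models that emit a single word.
\end{remark}

\section{Applications to Latent Class Models}\label{sec:applications}

The example in \cite[\S5]{Lin} is a na\"ive Bayesian network for the visits received by a patient and the time to recovery, with time grouped into three bins. In this section, we keep such a time variable ungrouped and model it by a geometric distribution in each hidden class. With $m$ categories and $r$ classes, the model is
$$p_{in}(w,b)=\sum_{j=1}^rw_{ij}(1-b_j)b_j^n,\qquad 1\le i\le m,\quad n\ge0.$$
Here $w_{ij}$ is the joint probability of category $i$ and class $j$, so $w$ ranges over the whole simplex $\Delta_{mr-1}$. The vector $b$ ranges over $[0,\beta]^r$ for a fixed $\beta<1$. The model is polynomial and summable, with $d=mr+r-1$ parameters.

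\begin{thm}\label{thm:latent}
Let $q=p(w^*,b^*)$, where $0<b_1^*<\cdots<b_r^*<\beta$ and no row or column of $w^*$ is zero. Put
$$a_i=\max\{b_j^*:w_{ij}^*>0\},\qquad\rho_{ij}=\frac{\log b_j^*}{\log a_i}.$$
Then $\mu=d$, while the learning coefficient is
$$\lambda=\frac d2+\sum_{i,j}\max\Big(0,\ \frac12-\rho_{ij}\Big).$$
\end{thm}

Before the proof, we look at two cases. Let $m=r=2$, let $w^*$ be diagonal, and let $b^*=(1/5,1/2)$. Then
$$\lambda=3-\frac{\log2}{\log5}=2.569\ldots,$$
which is transcendental by the Gelfond-Schneider theorem. If all times $n\ge n_0$ are merged into one bin, for any fixed $n_0\ge3$, then the first paragraph of the proof and Theorem~\ref{thm:Lin} give $\lambda=5/2$. So the coefficients of the grouped models do not converge to that of the full model.

Next, let $m\ge r$. Support row $i$ of $w^*$ on class $i$ for $2\le i\le r$, and all other rows on class $1$. As $b_1^*\to0$, at least $(m-r+1)(r-1)$ terms of the sum tend to $1/2$. Taking $r$ large and $m$ much larger makes $\lambda/\mu$ arbitrarily close to $1$. Hence neither constant in Theorem~\ref{thm:two} can be improved within this family.

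\begin{proof}[Proof of Theorem~\ref{thm:latent}]
The probability of category $i$ and a time of at least $n$ is $\sum_jw_{ij}b_j^n$. Sum over $i$ and take $0\le n\le2r-1$. By the Vandermonde determinant, these moments determine $b^*$ up to order, and the individual rows then determine $w^*$. So the fiber consists of the $r!$ relabelings of $(w^*,b^*)$. The same argument with the confluent Vandermonde determinant shows that the Jacobian has rank $d$ at these points. Since $\Omega$ is a polytope, $\mu=d$. Also, $h$ is at least a constant times the squared distance to the fiber. By symmetry, we may work near $(w^*,b^*)$.

Let $\kappa_{ij}=\max(1/2,1-\rho_{ij})$. This equals $1/2$ whenever $w_{ij}^*>0$. As coordinates, use $b$ and all entries of $w$ except one at which $w^*$ is positive. Let $B_\varepsilon\subset\Omega$ be the set where these coordinates satisfy
$$|b_j-b_j^*|\le\varepsilon^{1/2},\qquad|w_{ij}-w_{ij}^*|\le\varepsilon^{\kappa_{ij}}.$$
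Its volume is comparable to $\varepsilon^{\lambda}$, with $\lambda$ as in the statement. By Proposition~\ref{prop:Hellinger}, it is enough to prove that, near $(w^*,b^*)$ and for some constant $C$,
\begin{equation}\label{eq:box}
\{h\le\varepsilon\}\subset B_{C\varepsilon},\qquad B_\varepsilon\subset\{h\le C\varepsilon\log(1/\varepsilon)\}.
\end{equation}

Let $n_i$ be the least integer with $a_i^{n_i}\le\varepsilon$. Then $n_i\asymp\log(1/\varepsilon)$ and $(b_j^*)^{n_i}\asymp\varepsilon^{\rho_{ij}}$. On both $\{h\le\varepsilon\}$ and $B_\varepsilon$, all parameters are within $O(\varepsilon^{1/2})$ of their true values, so $b_j^n\asymp(b_j^*)^n$ for $n\le n_i$. Let $D_i$ be the event that the category is $i$ and the time is at least $n_i$. We have
\begin{equation}\label{eq:tail}
q(D_i)\le\varepsilon,\qquad p(D_i)\asymp\sum_jw_{ij}\,\varepsilon^{\rho_{ij}}.
\end{equation}

If $h\le\varepsilon$, the triangle inequality in $\ell^2$ gives $\sqrt{p(D_i)}\le\sqrt{q(D_i)}+\sqrt h\le2\sqrt\varepsilon$. By (\ref{eq:tail}), $w_{ij}\lesssim\varepsilon^{1-\rho_{ij}}$. Since $w_{ij}^*=0$ when $\kappa_{ij}>1/2$, this proves the first inclusion in (\ref{eq:box}).

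Now take a point of $B_\varepsilon$, and let $S_i=\{j:b_j^*>a_i\}$. For $j\in S_i$ we have $w_{ij}\le\varepsilon^{\kappa_{ij}}\le\varepsilon^{1-\rho_{ij}}$, and for $j\notin S_i$ we have $\rho_{ij}\ge1$. So (\ref{eq:tail}) shows that the states in $D_i$ contribute $O(\varepsilon)$ to $h$. For $n<n_i$, we have $q_{in}\asymp a_i^n$ and
$$|p_{in}-q_{in}|\lesssim\varepsilon^{1/2}(n+1)a_i^n+\sum_{j\in S_i}\varepsilon^{\kappa_{ij}}(b_j^*)^n.$$
These states contribute at most
\begin{align*}
\sum_{n<n_i}\frac{(p_{in}-q_{in})^2}{q_{in}}
&\lesssim\varepsilon+\sum_{j\in S_i}\varepsilon^{2\kappa_{ij}}\sum_{n<n_i}\Big(\frac{(b_j^*)^2}{a_i}\Big)^n\\
&\lesssim\varepsilon+n_i\sum_{j\in S_i}\varepsilon^{2\kappa_{ij}}\max(1,\varepsilon^{2\rho_{ij}-1})\ \lesssim\ \varepsilon\log(1/\varepsilon).
\end{align*}
This proves the second inclusion, and the theorem.
\end{proof}

\end{document}
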